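# A logarithmic curvature threshold for dual sufficient optimality conditions with a planar control set

Claude

*Autonomous unpublished manuscript*

**Abstract:** We determine how far the quadratic Hamilton-Jacobi criterion of Zeidan, and its dual form due to Młynarska, reach in smooth control-affine problems with a free endpoint. Let the control set $U$ be a planar convex body with curvature $\kappa$. Consider the strong local minima with quadratic growth whose switching function rotates at a rate bounded away from zero. All of them satisfy the criteria, with absolutely continuous matrices and, in the dual case, after addition of a null Lagrangian, if and only if $\int_{\partial U}\log\kappa\,ds>-\infty$. If the integral diverges, as it does for some $C^\infty$ strictly convex sets, both criteria miss the unique solution of a harmonic oscillator problem. We also obtain the corresponding threshold for the Legendre condition with a scalar control, and a version in every dimension for almost all translates of the switching function.

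**Keywords:** optimal control problem, dual Hamilton-Jacobi inequality, Riccati equation, curvature, maximal function.

## 1. Introduction

Fix an interval $[a,b]$, a point $r\in R^n$ and a nonempty compact set $U\subset R^m$. We study the problem (C):

$$\text{minimize } J(x,u):=\int_a^b g(t,x(t),u(t))\,dt+l(x(b))$$

$$\text{subject to } \dot x(t)=f(t,x(t),u(t)),\quad u(t)\in U \ \text{ a.e.},\qquad x(a)=r. \tag{1}$$

Here $u$ is measurable and $x$ is an *arc*, that is, an absolutely continuous function. With $z=(x,p)$ we put

$$\mathcal H(t,z,u):=\langle p,f(t,x,u)\rangle-g(t,x,u),\qquad H(t,z):=\max_{u\in U}\mathcal H(t,z,u). \tag{2}$$

Zeidan (1983, 1984a, 1984b) proved strong local optimality by means of solutions of the Hamilton-Jacobi inequality which are quadratic in $x$. Młynarska (2000, 2001), following Nowakowski (1992), used solutions of the dual inequality which are quadratic in $p$. Neither criterion restricts the shape of $U$.

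The second order conditions which produce such solutions are more demanding. They assume at least a Lipschitz gradient of $H$ (Zeidan, 1983; Caroff and Frankowska, 1996), or a strengthened Legendre condition (Maurer and Pickenhain, 1995; Młynarska, 2001, Theorem 4.1). For finitely many switchings one uses instead Riccati solutions or Jacobi curves with jumps (Osmolovskii and Maurer, 2012; Agrachev and Motta, 2026). Curvature terms for general constraint sets appear in the abstract conditions of Christof and Wachsmuth (2018). To our knowledge, the control sets for which the quadratic criteria can succeed have not been identified.

We identify them for control-affine problems with a convex body $U\subset R^2$. Theorem 4.1 shows that the criteria recognize every minimum with quadratic growth and a uniformly rotating switching function exactly when

$$\int_{\partial U}\log\kappa\,ds>-\infty. \tag{3}$$

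The precise form of the criteria is fixed in Definition 2.2.

The positive half covers problems in which the Legendre matrix is zero and the Hessian of $H$ is unbounded along the extremal. The negative half may be expected for polygons, in view of the jumps just mentioned. However, it also applies to sets with a $C^\infty$ strictly convex boundary, for which the optimal control is absolutely continuous. The reason is that a quadratic function has to control perturbations of all sizes at each instant. This leads to a maximal function, and then to (3) through the $L\log L$ theorem of Stein (1969).

Section 2 gives a second order criterion without a Legendre condition. Section 3 gives a matching lower bound. Section 4 treats planar and scalar controls, and Section 5 treats arbitrary dimension.

## 2. Quadratic certificates and a second order criterion

In this section we write both criteria in one form and show when they can be satisfied. The letter $C$ denotes constants independent of $t$. We assume throughout:

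(H1) $f$, $g$ and their derivatives in $x$ up to the second order are continuous on $[a,b]\times R^n\times U$, and $l$ is $C^2$.

DEFINITION 2.1 *An extremal is a pair $(\bar x,\bar u)$ satisfying* (1), *together with an arc $\bar p$ such that, for $\bar z=(\bar x,\bar p)$,*

$$\dot{\bar p}=-\mathcal H_x(t,\bar z,\bar u),\quad \mathcal H(t,\bar z,\bar u)=H(t,\bar z)\ \text{ a.e.},\qquad \bar p(b)=-\nabla l(\bar x(b)).$$

*It is a nondegenerate minimum if, for some $c>0$, we have $J(x,u)\ge J(\bar x,\bar u)+c\|x-\bar x\|_2^2$ for all admissible pairs with $\|x-\bar x\|_\infty$ small enough.*

For a given extremal we write $l'':=\nabla^2l(\bar x(b))$ and

$$\mathcal E(t,y,q):=H(t,\bar x+y,\bar p+q)-H(t,\bar x,\bar p)+\langle\dot{\bar p},y\rangle-\langle\dot{\bar x},q\rangle. \tag{4}$$

DEFINITION 2.2 *Let $S$ be an absolutely continuous symmetric $n\times n$ matrix function on $[a,b]$. In the primal case put $(Y,Z):=(I,S)$. In the dual case with shift $\lambda\ge0$ put $(Y,Z):=(-S,I+\lambda S)$, and require $S(b)$ to be nonsingular. We call $S$ a certificate if there is $\varepsilon>0$ such that, for almost all $t$ and all $|\xi|<\varepsilon$,*

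$$\mathcal E(t,Y(t)\xi,Z(t)\xi)+\tfrac12\langle\xi,\dot S(t)\xi\rangle\le0, \tag{5}$$

$$l(\bar x(b)+Y(b)\xi)-l(\bar x(b))+\langle\bar p(b),Y(b)\xi\rangle+\tfrac12\langle Y(b)\xi,Z(b)\xi\rangle\ge0. \tag{6}$$

The primal case is Zeidan's criterion. In the dual case with $\lambda=0$, (5) and (6) are conditions (i) and (ii) of Theorem 2.1 of Młynarska (2001), with $Q=S$ and $\xi=p-\bar p(t)$. That theorem gives optimality in the class R of admissible pairs with $x-\bar x=-Q\xi$ for some arc $\xi$, $\|\xi\|_\infty<\varepsilon$. Accordingly, we impose (5) only for $|\xi|<\varepsilon$.

For $\lambda>0$ we get the same two conditions for the data $g+\lambda\langle x,f\rangle$, $l-\frac\lambda2|x|^2$ and the arc $\bar p+\lambda\bar x$. This change of data alters $J$ by a constant.

As in Theorem 4.1 of Młynarska (2001), our $Q$ is absolutely continuous and $\bar p$ is the adjoint arc. We return to these two conventions in Remark 4.1.

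LEMMA 2.1 *If $P$ is a primal certificate, $\lambda\ge0$ and $P+\lambda I>0$ on $[a,b]$, then $Q:=-(P+\lambda I)^{-1}$ is a dual certificate with shift $\lambda$.*

Proof. For $Q$ we have $Y=(P+\lambda I)^{-1}$, $Z=PY$ and $\dot Q=Y\dot PY$. So (5) and (6) for $Q$ at $\xi$ are (5) and (6) for $P$ at $Y\xi$. ■

For this $Q$ the class R is a full uniform neighbourhood of $\bar x$.

We now introduce two hypotheses on the extremal, with $\zeta=(y,q)$:

(H2) the function $k(t):=\sup_{0<|\zeta|\le1}|\mathcal E(t,\zeta)|/|\zeta|^2$ is integrable;

(H3) for almost all $t$ there is a symmetric matrix $D(t)$ with $\mathcal E(t,\zeta)=\frac12\langle\zeta,D(t)\zeta\rangle+o(|\zeta|^2)$.

Then $D$ is measurable and $|D|\le2k$. In terms of the blocks of $D$ put

$$\mathcal D(t,P):=D_{xx}+D_{xp}P+PD_{px}+PD_{pp}P.$$

The next proof follows the classical Jacobi-Riccati scheme, with dominated convergence in place of smoothness.

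THEOREM 2.1 *An extremal satisfying* (H2) *and* (H3) *is a nondegenerate minimum if and only if*

$$\dot P+\mathcal D(t,P)=0,\qquad P(b)=-l'' \tag{7}$$

*has an absolutely continuous solution on $[a,b]$. In that case it has a primal certificate $S$ with $|\dot S|\le C(1+k)$ a.e.*

Proof. *Sufficiency.* For $0<\varepsilon\le1$ let

$$\omega_\varepsilon(t):=\sup_{0<|\zeta|\le\varepsilon}|\zeta|^{-2}\,\big|\mathcal E(t,\zeta)-\tfrac12\langle\zeta,D(t)\zeta\rangle\big|.$$

We have $\omega_\varepsilon\le2k$, and $\omega_\varepsilon\to0$ a.e. as $\varepsilon\to0$. Hence $\omega_\varepsilon\to0$ in $L^1$. If (7) is solvable on $[a,b]$, then by continuous dependence on $L^1$ coefficients so is

$$\dot S+\mathcal D(t,S)+2(\omega_\varepsilon+\varepsilon)(I+S^2)=0,\qquad S(b)=-l''+\varepsilon I,$$

for small $\varepsilon$. The solution is symmetric by uniqueness, and $|\dot S|\le C(1+k)$. Taylor's formula gives (6) for small $\xi$. For $|(y,Sy)|\le\varepsilon$ we obtain

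$$\mathcal E(t,y,Sy)+\tfrac12\langle y,\dot Sy\rangle\le-\varepsilon|y|^2. \tag{8}$$

Thus $S$ is a certificate.

Let $(x,u)$ be admissible with $y:=x-\bar x$ uniformly small, and put $V:=\langle\bar p,y\rangle+\frac12\langle y,Sy\rangle$. By (2) and (4),

$$\dot V\le \mathcal E(t,y,Sy)+\tfrac12\langle y,\dot Sy\rangle+g(t,x,u)-g(t,\bar x,\bar u).$$

Integrating and using (6) and (8), we get $J(x,u)\ge J(\bar x,\bar u)+\varepsilon\|y\|_2^2$.

*Necessity.* Consider the linear system

$$(-\dot q,\dot y)=D(t)(y,q), \tag{9}$$

and its matrix solution $(y,q)=(X,\Pi)$ with $X(b)=I$, $\Pi(b)=-l''$. If $X$ is everywhere invertible, then $\Pi X^{-1}$ solves (7). Otherwise there are $\tau\in[a,b)$ and a solution $\zeta=(y,q)$ of (9) with

$$y(\tau)=0,\qquad y(b)\ne0,\qquad q(b)=-l''y(b).$$

We show that this excludes nondegeneracy.

For small $s>0$ let $u_s=\bar u$ on $[a,\tau)$. On $[\tau,b]$ let $u_s(t)$ be a measurable maximizer of $\mathcal H(t,\bar z+s\zeta,\cdot)$, and put

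$$v_s:=s^{-1}\big[\mathcal H_z(t,\bar z+s\zeta,u_s)-(-\dot{\bar p},\dot{\bar x})\big].$$

Since $H\ge\mathcal H(\cdot,\cdot,u_s)$, with equality at $\bar z+s\zeta$, we have for $|\eta|\le1$

$$\langle v_s,\eta\rangle\le s^{-2}\big[\mathcal E(t,s\zeta+s\eta)-\mathcal E(t,s\zeta)\big]+C|\eta|^2.$$

Hence $|v_s|\le C(1+k)$. By (H3), every limit point $v$ of $v_s(t)$ satisfies $\langle v-D\zeta,\eta\rangle\le O(|\eta|^2)$, and so $v=D\zeta$. Therefore

$$v_s\to(-\dot q,\dot y)\quad\text{in }L^1(\tau,b). \tag{10}$$

In particular, $f(t,\bar x+sy,u_s)=\dot{\bar x}+s\dot y+o(s)$ in $L^1$. By Gronwall's lemma the trajectory $x_s$ of $u_s$ exists on $[a,b]$. On $[\tau,b]$ it has the form $x_s=\bar x+sy+e_s$, where $\|e_s\|_\infty+\|\dot e_s\|_1=o(s)$.

The following equalities hold up to errors $o(s^2)$ in $L^1(\tau,b)$. By (10),

$$g(t,x_s,u_s)=\langle\bar p+sq,\dot x_s\rangle-H(t,\bar z+s\zeta)+\langle\dot{\bar p},e_s\rangle.$$

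By (H2), (H3) and (9), $\mathcal E(t,s\zeta)=\frac{s^2}2(\langle q,\dot y\rangle-\langle\dot q,y\rangle)$. Thus (4) gives

$$\begin{aligned} g(t,x_s,u_s)-g(t,\bar x,\bar u)&=\tfrac{d}{dt}\langle\bar p,x_s-\bar x\rangle+s^2\langle q,\dot y\rangle-\mathcal E(t,s\zeta)\\ &=\tfrac d{dt}\big[\langle\bar p,x_s-\bar x\rangle+\tfrac{s^2}2\langle q,y\rangle\big].\end{aligned}$$

The bracket vanishes at $\tau$. At $b$ it cancels $l(x_s(b))-l(\bar x(b))$ up to $o(s^2)$. So $J(x_s,u_s)-J(\bar x,\bar u)=o(s^2)$, whereas $s^{-2}\|x_s-\bar x\|_2^2$ has a positive limit. ■

No smoothness in $u$ and no convexity of $U$ were used. We show next that the integrability required in (H2) is forced by the criteria themselves on a natural class of problems.

## 3. Upper and lower bounds for affine dynamics

In this section we reduce the existence of certificates to the integrability of one function. Let $U$ be convex and let $\phi:U\to R$ be continuous and convex. We say that (C) is *of type $(U,\phi)$* if

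$$f=f_0(t,x)+F(t,x)u,\qquad g=g_0(t,x)+\langle g_1(t,x),u\rangle+\phi(u), \tag{11}$$

with $f_0,F,g_0,g_1,l$ of class $C^2$. The state dimension $n$ is arbitrary.

Put $\Sigma(t,z):=F^Tp-g_1$. The *switching function* of an extremal is the Lipschitz function $\sigma(t):=\Sigma(t,\bar z(t))$. Define

$$h(v):=\max_{u\in U}\{\langle v,u\rangle-\phi(u)\},\qquad \Theta(v):=\sup_{w\neq0}\frac{h(v+w)+h(v-w)-2h(v)}{|w|^2}. \tag{12}$$

Up to a bounded factor, $\Theta(v)$ is the least opening of a paraboloid touching $h$ from above at $v$, a quantity familiar from Caffarelli and Cabré (1995).

Along an extremal $\bar u(t)\in\partial h(\sigma(t))$ a.e. The function

$$E(t,w):=h(\sigma(t)+w)-h(\sigma(t))-\langle\bar u(t),w\rangle$$

is therefore nonnegative. It is convex in $w$ and Lipschitz with constant $\operatorname{diam}U$. Also

$$\sup_{w\ne0}\frac{E(t,w)}{|w|^2}\le\Theta(\sigma(t))\le2\sup_{w\ne0}\frac{E(t,w)}{|w|^2}. \tag{13}$$

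The vectors with $|w|\ge\delta$ contribute at most $\delta^{-1}\operatorname{diam}U$ to these suprema.

LEMMA 3.1 *Let a nondegenerate minimum of a problem of type $(U,\phi)$ be given. Suppose that $\Theta\circ\sigma\in L^1$ and that $h$ has a second order Taylor expansion at $\sigma(t)$ for almost all $t$. Then there is a primal certificate with $|\dot S|\le C(1+\Theta\circ\sigma)$.*

Proof. By (11), $\mathcal E(t,\zeta)$ is the sum of $E(t,\Sigma(t,\bar z+\zeta)-\sigma(t))$ and the first order Taylor remainder of $\mathcal H(t,\cdot,\bar u(t))$ at $\bar z$. This gives (H3) and, by (13), $k\le C(1+\Theta\circ\sigma)$. Theorem 2.1 applies. ■

LEMMA 3.2 *In a problem of type $(U,\phi)$ let $f=A(t)x+F(t)u$ with every $F(t)$ injective, and let $g$ be independent of $x$. Consider an extremal with $l''<0$. Then every certificate, primal or dual with any shift $\lambda\ge0$, satisfies*

$$\Theta(\sigma(t))\le C(1+|\dot S(t)|)\quad\text{a.e.}, \tag{14}$$

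*where $C$ may depend on the certificate. Moreover, every primal certificate is positive definite.*

Proof. Here $\mathcal E(t,y,q)=\langle q,Ay\rangle+E(t,F^Tq)$, so (5) reads

$$E(t,F^TZ\xi)+\langle Z\xi,AY\xi\rangle+\tfrac12\langle\xi,\dot S\xi\rangle\le0. \tag{15}$$

We first show that $Z>0$ on $[a,b]$. Let $\Phi$ be a fundamental matrix of $\dot x=Ax$.

In the primal case, (15) and $E\ge0$ give $\dot S+SA+A^TS\le0$, so $\Phi^TS\Phi$ is nonincreasing. By (6), $S(b)\ge-l''>0$. Hence $Z=S>0$.

In the dual case, (6) gives $S+\lambda S^2\le Sl''S<0$ at $t=b$. Each eigenvalue $\eta$ of $S(b)$ thus satisfies $\eta(1+\lambda\eta)<0$, and so $Z(b)>0$. On the largest interval ending at $b$ on which $Z>0$, put $T:=SZ^{-1}$. Then

$$Z^{-1}=I-\lambda T,\qquad \dot T=Z^{-1}\dot SZ^{-1}.$$

From (15) we get $\dot T\le AT+TA^T$, so $\Phi^{-1}T(\Phi^{-1})^T$ is nonincreasing. Hence $T\ge-CI$ and $Z\ge(1+\lambda C)^{-1}I$ on this interval. By continuity the interval is all of $[a,b]$.

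For small $w\in R^m$ now take $\xi:=Z^{-1}F(F^TF)^{-1}w$ in (15). We get $E(t,w)\le C(1+|\dot S|)|w|^2$ on a ball independent of $t$, and (13) yields (14). ■

REMARK 3.1 Verification functions of higher degree meet the same obstruction. Add to $\langle\bar p,y\rangle+\frac12\langle y,Sy\rangle$ a polynomial $W(t,y)$ with absolutely continuous coefficients and only terms of degree at least three in $y$. The Hamilton-Jacobi inequality becomes

$$\mathcal E(t,y,Sy+W_y)+\tfrac12\langle y,\dot Sy\rangle+W_t\le0.$$

After dropping $E$, its terms of second order are unchanged, as are those of the terminal inequality. So $S>0$ as before. Since $E$ is Lipschitz and $W_y=O(|y|^2)$, the quotient $E(t,F^TSy)/|y|^2$ has an integrable majorant for small $y$. Hence again $\Theta\circ\sigma\in L^1$.

Optimality itself needs less. In the next lemma the supremum over $w$ is taken only after integration in $t$.

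LEMMA 3.3 *Let $\sigma:[a,b]\to R^m$ be $C^2$ and put $G(w):=\int_a^bh(\sigma(t)+w)\,dt$. Suppose that, for some $K>0$,*

$$G(w)+G(-w)-2G(0)\le K|w|^2\quad\text{for all }w. \tag{16}$$

*Then $\sigma$ is the switching function of a nondegenerate global minimum to which Lemma* 3.2 *applies.*

Proof. Take $\dot x=u$, $x(a)=0$ and $g=\phi(u)-\langle\sigma(t),u\rangle$. Let $\bar u(t)$ be a measurable minimizer of $g(t,\cdot)$, let $\bar x$ be its trajectory, and put $l(x):=-|x-\bar x(b)|^2/(8K)$. With $\bar p=0$ this is an extremal with switching function $\sigma$.

The difference $g(t,u)-g(t,\bar u)$ is nonnegative and, by (12), is at least $\langle w,u-\bar u\rangle-E(t,w)$. By (16), $\int_a^bE(t,w)\,dt\le K|w|^2$. Hence, for all $\tau$ and $w$,

$$\int_a^b[g(t,u)-g(t,\bar u)]\,dt\ge\langle w,x(\tau)-\bar x(\tau)\rangle-K|w|^2.$$

The maximum of the right side is $\|x-\bar x\|_\infty^2/(4K)$. Therefore $J(x,u)-J(\bar x,\bar u)\ge\|x-\bar x\|_\infty^2/(8K)$. ■

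## 4. The curvature threshold

In this section we express the integrability of $\Theta$ in terms of the data. For a positive measure $\mu$ on $R$ put

$$M\mu(\theta):=\sup_{0<d\le1}\frac{\mu([\theta-d,\theta+d])}{2d}.$$

We use the Hardy-Littlewood maximal theorem (Stein, 1970, Chapter I). In any dimension, the maximal operator is bounded on $L^\beta$ for $1<\beta\le\infty$, and the maximal function of a compactly supported $\rho\ge0$ with $\int\rho\log^+\rho<\infty$ is locally integrable. The converse part of the next lemma is the argument of Stein (1969), applied to a measure.

LEMMA 4.1 *Let $\vartheta$ be a nondecreasing real function on a compact interval $\Omega$ of positive length. Put $\kappa:=\vartheta'$ a.e., and let $\mu$ be the image of Lebesgue measure under $\vartheta$. Then*

$$M\mu\in L^1(R)\iff\int_\Omega\log\kappa\,ds>-\infty.$$

*For $1<\beta<\infty$, $M\mu\in L^\beta$ if and only if $\int_\Omega\kappa^{1-\beta}ds<\infty$. Also, $M\mu\in L^\infty$ if and only if $\operatorname{ess\,inf}\kappa>0$.*

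Proof. Since $\kappa\in L^1$, the logarithmic condition means that $\log^+(1/\kappa)\in L^1$. At every interior point $s$ where $\vartheta$ is differentiable, monotonicity gives

$$\frac{\mu(\Gamma)}{|\Gamma|}\to\frac1{\kappa(s)}\in(0,\infty]\quad\text{as the intervals }\Gamma\ni\vartheta(s)\text{ shrink}. \tag{17}$$

Suppose that $\kappa>0$ a.e. The inequality $\int_{\vartheta^{-1}(B)}\kappa\,ds\le|B|$ holds for intervals $B$, and hence for Borel sets. So $\mu$ is absolutely continuous. By (17) its density $\rho$ satisfies $\rho(\vartheta(s))=1/\kappa(s)$ for almost all $s$. Consequently

$$\int\rho\log^+\rho\,d\theta=\int_\Omega\log^+\frac1\kappa\,ds,\qquad\int\rho^\beta d\theta=\int_\Omega\kappa^{1-\beta}ds, \tag{18}$$

and $\|\rho\|_\infty=\|1/\kappa\|_\infty$. By the maximal theorem, each of the conditions on $\kappa$ is sufficient.

Conversely, let $M\mu\in L^1$. Let $m(\theta)$ be the supremum of $\mu(\Gamma)/|\Gamma|$ over half-open dyadic intervals $\Gamma\ni\theta$ with $|\Gamma|\le1$. Then $m\le2M\mu$.

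For $\eta>|\Omega|=\mu(R)$, the set $\{m>\eta\}$ is a disjoint union of maximal dyadic intervals $\Gamma$ with $\mu(\Gamma)>\eta|\Gamma|$. These have length less than 1, and comparison with their parents gives $\mu(\Gamma)\le2\eta|\Gamma|$. Thus $\eta^{-1}\mu\{m>\eta\}\le2|\{m>\eta\}|$. Integrate over $\eta>|\Omega|$. Since $m(\vartheta(s))\ge1/\kappa(s)$ a.e. by (17), we obtain

$$\int_\Omega\log^+\frac1{|\Omega|\kappa}\,ds\le\int\log^+\frac m{|\Omega|}\,d\mu\le4\|M\mu\|_1.$$

Finally, let $M\mu\in L^\beta$ with $\beta>1$. As $M\mu$ has compact support, it is integrable, so $\kappa>0$ a.e. The remaining assertions follow from $\rho\le M\mu$ and the identities above. ■

Now let $U\subset R^2$ be a convex body, that is, a compact convex set with nonempty interior. Take $\phi=0$, so that $h$ is the support function of $U$. Let $L$ be the perimeter of $U$ and put $\nu(\theta):=(\cos\theta,\sin\theta)$.

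The counterclockwise arclength parametrization $\gamma$ of $\partial U$ satisfies $\gamma'(s)=\nu'(\vartheta(s))$ a.e. Here $\vartheta$, the angle of the outer normal, is nondecreasing, and $\vartheta(s+L)=\vartheta(s)+2\pi$. The *curvature* $\kappa:=\vartheta'$ exists almost everywhere. Let $\mu$ be the $2\pi$-periodic image of Lebesgue measure under $\vartheta$.

If $\mu_0$ is the image of one period, then $M\mu_0\le M\mu\le\sum_jM\mu_0(\cdot+2\pi j)$, and the sum is locally finite. So Lemma 4.1 also describes the integrability of $M\mu$ on $[0,2\pi]$.

LEMMA 4.2 *For almost all $\theta$,*

$$C^{-1}(1+M\mu(\theta))\le1+\Theta(\nu(\theta))\le C(1+M\mu(\theta)).$$

Proof. Suppose $\theta$ is not an atom of $\mu$. Let $u_\theta$ be the unique point of $\partial U$ with normal $\nu(\theta)$, and put

$$E(w):=h(\nu(\theta)+w)-\langle u_\theta,\nu(\theta)+w\rangle.$$

This function is related to $\Theta(\nu(\theta))$ as in (13). If $\nu(\theta)+w=N\nu(\theta+\alpha)$ with $N>0$ and $|\alpha|\le1$, then integration of $\gamma'$ gives

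$$E(w)=N\int\sin|\theta+\alpha-\psi|\,d\mu(\psi),$$

where the integral is over the interval between $\theta$ and $\theta+\alpha$.

For $|w|\le\frac12$ we have $N\le\frac32$ and $|\alpha|\le2|w|$. Hence $E(w)\le12|w|^2M\mu(\theta)$, which proves the upper bound.

For $0<d\le\frac12$ take $w_\pm:=\nu(\theta\pm2d)-\nu(\theta)$. Then $|w_\pm|\le2d$ and

$$\tfrac d2\,\mu([\theta-d,\theta+d])\le E(w_+)+E(w_-)\le8d^2\,\Theta(\nu(\theta)).$$

The radii $d\in[\frac12,1]$ contribute at most $L$ to $M\mu$. This proves the lower bound. ■

Our test problem is to give a harmonic oscillator the largest possible energy after one period. For $r\ne0$ it reads

$$\text{(O)}\qquad\text{minimize }-\tfrac12|x(2\pi)|^2,\qquad \dot x=Ax+u,\quad u\in U,\quad x(0)=r,\qquad A=\begin{pmatrix}0&-1\\1&0\end{pmatrix}.$$

LEMMA 4.3 *Put $\nu_t:=e^{tA}r/|r|$ and let $\bar u(t)$ maximize $\langle\nu_t,u\rangle$ over $U$. For every convex body $U$, this control gives an extremal of* (O) *with $\sigma(t)=(|r|+L)\nu_t$ and cost $-\frac12(|r|+L)^2$. Every admissible pair satisfies*

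$$J(x,u)-J(\bar x,\bar u)\ge\frac{|r|}{16L}\|u-\bar u\|_1^2\ge\frac{|r|}{16L}\|x-\bar x\|_\infty^2. \tag{19}$$

Proof. We have $x(2\pi)=r+\chi(u)$, where $\chi(u):=\int_0^{2\pi}e^{-tA}u\,dt$. Cauchy's formula for the perimeter states that

$$\int_0^{2\pi}h(e^{tA}w)\,dt=L|w|.$$

Hence $|\chi(u)|\le L$ for all controls. Also $\langle\nu_0,\chi(\bar u)\rangle=L$, so $\chi(\bar u)=L\nu_0$. The adjoint arc is therefore $(|r|+L)\nu_t$, and the first assertion follows.

Put $\delta:=L-\langle\nu_0,\chi(u)\rangle=\int_0^{2\pi}\langle\nu_t,\bar u-u\rangle dt$. Then

$$J(x,u)-J(\bar x,\bar u)=|r|\delta+\tfrac12(L^2-|\chi(u)|^2)\ge|r|\delta.$$

Let $E_1(t,w):=h(\nu_t+w)-\langle\bar u(t),\nu_t+w\rangle\ge0$. By Cauchy's formula,

$$\int_0^{2\pi}E_1(t,e^{tA}w)\,dt=L\big(|\nu_0+w|-1-\langle\nu_0,w\rangle\big)\le\tfrac L2|w|^2.$$

The disc $|w|\le d$ lies in the square with vertices $\pm\sqrt2\,d\,e^{tA}e_i$, $i=1,2$. By convexity, the maximum of $E_1(t,\cdot)$ on the disc is at most the sum of its values at these vertices. So the integral of this maximum is at most $4Ld^2$.

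Since $\langle\nu_t,\bar u-u\rangle\ge\langle w,u-\bar u\rangle-E_1(t,w)$ for all $w$, we get $\delta\ge d\|u-\bar u\|_1-4Ld^2$. Maximizing over $d$ gives the first inequality in (19). The second holds because $e^{tA}$ is orthogonal. ■

We call an extremal *turning* if, for some $c>0$, either $\det(\sigma,\dot\sigma)\ge c$ a.e. or $\det(\sigma,\dot\sigma)\le-c$ a.e.

THEOREM 4.1 *For a convex body $U\subset R^2$ the following are equivalent:*

(a) $\int_{\partial U}\log\kappa\,ds>-\infty$;

(b) *every turning nondegenerate minimum of every problem of type $(U,0)$ has a primal certificate, and has a negative definite dual certificate for every sufficiently large shift;*

(c) *for every $r\ne0$, the solution of* (O) *has a negative definite dual certificate with shift $0$;*

(d) *for some $r\ne0$, the solution of* (O) *has a certificate, primal or dual with some shift $\lambda\ge0$.*

*Let $1<\beta\le\infty$. The equivalence remains true if the certificates are required to satisfy $\dot S\in L^\beta$ and* (a) *is replaced by $\int_{\partial U}\kappa^{1-\beta}ds<\infty$, or by $\operatorname{ess\,inf}\kappa>0$ when $\beta=\infty$.*

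Proof. (a)⇒(b). The switching function of a turning extremal is Lipschitz, and hence bounded away from zero. So $\sigma(t)=N(t)\nu(\theta(t))$, where $N$ is bounded above and below by positive constants and $\theta$ is bi-Lipschitz. By homogeneity, $\Theta(\sigma(t))=\Theta(\nu(\theta(t)))/N(t)$. Lemmas 4.1 and 4.2 give $\Theta\circ\sigma\in L^1$.

By Alexandrov's theorem, a convex function has a second order Taylor expansion almost everywhere (Evans and Gariepy, 1992, Section 6.4). The exceptional set of $h$ is a cone, so it contains only a null set of directions. Thus $\sigma(t)$ avoids it for almost all $t$. Lemmas 3.1 and 2.1 give (b).

(b)⇒(c). By Lemma 4.3 the solution of (O) is a turning nondegenerate minimum. Its primal certificate is positive definite by Lemma 3.2. Apply Lemma 2.1 with $\lambda=0$.

(c)⇒(d) is immediate.

(d)⇒(a). By Lemma 3.2, $\Theta\circ\sigma\in L^1$. In (O) the function $\sigma$ runs once around a circle at constant speed. Lemmas 4.2 and 4.1 give (a).

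The estimates in Lemmas 3.1, 3.2 and 4.2 are pointwise, and Lemma 2.1 preserves the condition $\dot S\in L^\beta$. So the same argument proves the last assertion. ■

EXAMPLE 4.1 For $\alpha>0$ let

$$\kappa(s)=c_\alpha\exp(-|\sin s|^{-\alpha}),\qquad 0\le s\le2\pi,$$

with $c_\alpha$ chosen so that $\int\kappa\,ds=2\pi$. Then $\vartheta(s+\pi)=\vartheta(s)+\pi$, so the curve with this curvature closes. It bounds a strictly convex, centrally symmetric body $U_\alpha$ with $C^\infty$ boundary.

For each $\alpha$, problem (O) has the same value and the same estimate (19) as for the unit disc. Its optimal control is absolutely continuous, because $\mu$ is. Nevertheless, a certificate exists if and only if $\alpha<1$. By Remark 3.1, no polynomial verification function with absolutely continuous coefficients exists when $\alpha\ge1$.

EXAMPLE 4.2 The unit ball of $\ell^q$, $2<q<\infty$, satisfies (a), but (O) has no Lipschitz certificate for it. So the Lipschitz matrices of Theorem 4.1 of Młynarska (2001) do not suffice to reach the threshold.

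Condition (a) fails whenever $\partial U$ contains a segment. It also fails for most convex bodies in the sense of Baire category, since these have $\kappa=0$ a.e. (Zamfirescu, 1980).

REMARK 4.1 Theorem 2.1 of Młynarska (2001) allows any arc $\tilde p$ in place of $\bar p$, and any $Q$ which is differentiable almost everywhere. Suppose its hypotheses hold in this generality for the solution of (O), and that R contains all admissible pairs with $x$ uniformly near $\bar x$.

The reachable set at a time $t_0>0$ is convex with nonempty interior. So R contains two pairs for which the vectors $x_i(t_0)-\bar x(t_0)$ are independent. The equations $x_i-\bar x=-Q\xi_i$ then show that $Q$ is invertible and absolutely continuous near $t_0$. The first order terms of conditions (i) and (ii) now force $\tilde p=\bar p$. Hence (14) holds on every interval $[t_0,2\pi]$.

If (a) fails, $\Theta$ is nonintegrable near some point of the unit circle. We obtain a contradiction unless $r/|r|$ is that point. Thus, for all $r$ off one ray, the criterion cannot prove strong local optimality in (O) even without our two conventions.

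The same method applies to the Legendre condition. For a scalar control in (11), condition (2) of Theorem 4.1 of Młynarska (2001) reads $\phi''>0$ on $U$.

THEOREM 4.2 *Let $U\subset R$ be a compact interval of positive length, and let $\phi$ be convex and Lipschitz on $U$. The following are equivalent:*

(a) $\int_U\log\phi''(u)\,du>-\infty$, *where $\phi''$ is taken almost everywhere;*

(b) *in every problem of type $(U,\phi)$, every nondegenerate minimum with $\operatorname{ess\,inf}\dot\sigma>0$ or $\operatorname{ess\,sup}\dot\sigma<0$ has a certificate.*

*Under* (a), *the certificate can be taken primal, or dual with any sufficiently large shift.*

Proof. Let $\mu$ be the image of Lebesgue measure on $U$ under $\vartheta=\phi'$. Then $h''=\mu$ in the sense of distributions, so

$$h(v+w)+h(v-w)-2h(v)=\int(|w|-|\psi-v|)_+\,d\mu(\psi).$$

Consequently $\frac12M\mu\le\Theta\le2M\mu+|U|$.

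If (a) holds, $\Theta$ is locally integrable by Lemma 4.1. The function $\sigma$ in (b) is bi-Lipschitz, so Alexandrov's theorem and Lemmas 3.1 and 2.1 apply.

If (a) fails, take $\sigma(t)=t$ on $[-T,T]$, where $T>1+\operatorname{Lip}\phi$. Then $\Theta\circ\sigma\notin L^1$. The function $G'(w)=h(T+w)-h(-T+w)$ is Lipschitz, so (16) holds. Lemmas 3.3 and 3.2 give a nondegenerate minimum without a certificate. ■

For these extremals, positivity of the Legendre coefficient can therefore be weakened to integrability of its logarithm, and no further.

## 5. Control sets of arbitrary dimension

In this section $m$ is arbitrary, and a translation of the switching function replaces the turning assumption. Fix $(U,\phi)$. We call a curve *certifiable* if every nondegenerate minimum of a problem of type $(U,\phi)$ which has this curve as its switching function has a certificate. We write $\Delta h$ for the distributional Laplacian of $h$.

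THEOREM 5.1 (a) *Let $\sigma:[a,b]\to R^m$ be $C^2$. For almost all $v\in R^m$, the curve $\sigma+v$ is certifiable if and only if $\int_a^b\Theta(\sigma(t)+v)\,dt<\infty$.*

(b) *If $\Delta h$ is a function and $\Delta h\,\log^+\Delta h$ is locally integrable, then almost every translate of every $C^2$ curve is certifiable.*

(c) *Let $m\ge2$ and $\phi=0$. Let $\Psi:[0,\infty)\to[0,\infty)$ be nondecreasing, with $\Psi(s)=o(s\log s)$ as $s\to\infty$. Then there are a convex body $U\subset R^m$ and a circle $\sigma$ such that $\Delta h$ and $\Psi(\Delta h)$ are locally integrable functions, while for almost all $|v|<\frac12$ the curve $\sigma+v$ is not certifiable.*

Proof. (a) By the theorems of Alexandrov and Fubini, almost every $v$ has the property that $h$ has a second order expansion at $\sigma(t)+v$ for almost all $t$. For these $v$, Lemma 3.1 gives sufficiency.

The function $G$ of Lemma 3.3 is convex and Lipschitz, so it too has a second order expansion at almost every $v$. For such $v$ the curve $\sigma+v$ satisfies (16). Lemmas 3.3 and 3.2 give necessity.

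(b) Fix $v$ and $u\in\partial h(v)$, and put $E(w):=h(v+w)-h(v)-\langle u,w\rangle$. Let $M(v)$ be the supremum of the means of $\Delta h$ over the balls $B(v,d)$, $d\le1$. By Green's formula, the mean of $E$ on the sphere $|w|=d\le1$ equals

$$\int_0^d\frac1{|\partial B(0,s)|}\int_{B(v,s)}\Delta h\;ds\le\frac{d^2}{2m}M(v).$$

Since $E$ is convex and nonnegative, $E(w)$ is at most its mean over $B(w,|w|)$, and so at most $2^m$ times its mean over $B(0,2|w|)$. Therefore $\Theta\le C(1+M)$, which is locally integrable by the maximal theorem. Fubini's theorem and (a) give the assertion.

(c) Put $\Psi_1(s):=\int_0^1\Psi((s+m)/\tau)\,\tau\,d\tau$. For $s\ge2$, the integrand divided by $s\log s$ is at most $C(1+\log(1/\tau))$, and it tends to zero as $s\to\infty$. Hence $\Psi_1(s)=o(s\log s)$.

For $j\ge1$ choose $s_j\ge\exp(2^j)$ with $\Psi_1(s_j)\le2^{-j}s_j\log s_j$. Choose disjoint subintervals of $(0,\pi)$ of lengths $1/(s_j\log s_j)$. Let $\rho=s_j$ on the $j$-th of them and $\rho=1$ on the rest of $[0,\pi)$, and extend $\rho$ with period $\pi$. On a period, $\rho$ and $\Psi_1(\rho)$ are integrable, while $\rho\log\rho$ is not.

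The closed curve $\theta\mapsto\int_0^\theta\rho\,\nu'$ bounds a convex body $U_0\subset R^2$ with $\mu=\rho\,d\theta$. By (18), $U_0$ violates (3). Its support function satisfies $\Delta h_0(w')=\rho(\theta)/|w'|$, where $\theta$ is the polar angle of $w'\in R^2$. There is no mass at the origin because $h_0$ is Lipschitz.

Let $U$ be the sum of $U_0\times\{0\}$ and the closed unit ball of $R^m$, and let $w'$ denote the first two coordinates of $w$. Then

$$h(w)=h_0(w')+|w|,\qquad 0\le\Delta h\le\frac{\rho(\theta)+m}{|w'|}.$$

Thus $\Delta h$ is locally integrable. So is $\Psi(\Delta h)$: for $|w'|\le1$ use polar coordinates, and for $|w'|\ge1$ use $\Psi(\rho+m)\le2\Psi_1(\rho)$.

Finally, $\Theta(w)\ge\Theta_0(w')$, where $\Theta_0$ is the function (12) for $U_0$. Take $\sigma(t)=(\nu(t),0)$ on $[0,2\pi]$. For $|v|<\frac12$, the polar angle of $\nu(t)+v'$ is bi-Lipschitz in $t$ and makes a full turn. By Lemmas 4.1 and 4.2, $\int_0^{2\pi}\Theta(\sigma(t)+v)\,dt=\infty$. The conclusion follows from (a). ■

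Thus, for every $m\ge2$, the $L\log L$ condition in (b) cannot be replaced by an integrability condition of smaller order.
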